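# The Information Cost of Pathwise Optimal Control for Rough-Fractional Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In pathwise stochastic control the controller sees the whole driving signal in advance. We ask how much of this information is needed. Our controller observes the noise as it unfolds and receives, at time zero, one optimally designed message of entropy at most $R$. We work with the rough-fractional dynamics of Cass, Crisan and Iannucci, assuming smooth data with bounded derivatives, a strongly convex $C^2$ penalty on the derivative of order $\alpha$ of the control, and fractional Brownian noise of index $H\in(1/4,1/2]$. For $\alpha=1$ the loss relative to the pathwise value is exponentially small in $R$. For $1-H<\alpha<1$ it equals $(c+o(1))R^{-2(\alpha+H-1)}$. We express $c$ through the optimal trajectories and an extremal problem for bounded analytic functions, and show that $c>0$ under a non-degeneracy condition on the controlled noise coefficient.

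## 1 Introduction

A controller who knows a rough signal in advance, and acts on the coefficient in front of it, can profit from oscillations on every scale. Diehl, Friz and Gassiat [DFG17] observed this degeneracy, and Allan and Cohen [AC20] removed it by penalising the derivative of the control. Cass, Crisan and Iannucci [CCI24] replaced that derivative by a fractional one. Their dynamics are

$$
dX_t=b(X_t,\gamma_t)\,dt+\lambda(X_t,\gamma_t)\,d\mathbf B_t,\qquad X_0=x_0\in\mathbb R^e,\qquad \gamma=a_0+I^\alpha u,
\tag{1.1}
$$

where $I^\alpha$ is the Riemann–Liouville integral based at $0$ and $u\in L^\infty([0,T],\mathbb R^\ell)$ is the pseudo-control. The cost and the pathwise value are

$$
J(u)=\int_0^T\big(f(X_t,\gamma_t)+\tilde f(u_t)\big)\,dt+g(X_T),\qquad v=\inf_{u\in L^\infty}J(u).
$$

For a Gaussian driver, [CCI24, Section 5] compares $\bar v=\mathbb E v$ with the value of the adapted problem. The first allows unlimited information about the future and the second allows none. We ask *how much information about the future is needed to come close to $\bar v$*.

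A *message* is a countably valued random variable $M$, which may depend on the entire noise. Its Shannon entropy in nats is denoted by $\operatorname{Ent}(M)$. After receiving $M=m$, the controller follows a progressively measurable pseudo-control $u^m$ with essentially bounded paths. We set

$$
V(R)=\inf\big\{\mathbb E\,J(u^M):\ M,\ (u^m)_m,\ \operatorname{Ent}(M)\le R\big\}.
\tag{1.2}
$$

Thus $V(0)$ is the adapted value, and $V(R)\ge\bar v$.

The value of *prescribed* extra information has been studied extensively. For logarithmic utility it is an entropy [PK96, AIS98]. Causal transport bounds it for other optimisation problems [ABZ20], and Bank and Bielert [BB25] derive Hamilton–Jacobi–Bellman equations for a controller with a given preview of the noise. Optimally designed messages appear in rate-constrained control [KH19, ACK26], but there the encoder cannot see the future.

Problem (1.2) is closer to source coding with feed-forward [WM03, VP07], in which the decoder observes the past of the source. Without feed-forward, sharp coding asymptotics are due to Dereich and Scheutzow [DS06] for fractional Brownian motion and to Dereich [Der08] for diffusions. We borrow from [Der08] the idea of describing a slowly varying coefficient separately, at negligible cost.

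These results do not determine even the order of $V(R)-\bar v$. An optimal pseudo-control looks locally like a fractional Brownian motion of index $\alpha+H-1$, so ordinary coding suggests a loss of order $R^{-2(\alpha+H-1)}$. We show that for $\alpha=1$ observing the past makes the loss exponentially small. For $\alpha<1$ the power law survives, and we find its constant. To our knowledge this question has not been considered before.

Section 2 describes the pathwise optimal controls, and Section 3 introduces codebooks. Section 4 solves a scalar Gaussian problem, which Section 5 extends to paths with random, anticipating coefficients. Section 6 proves the main theorem. Two technical proofs are placed in the appendices.

We now fix the setting. Write $k_a(r)=r^{a-1}\mathbf 1_{\{r>0\}}/\Gamma(a)$. Let $W$ be a two-sided $d$-dimensional Brownian motion on a complete probability space. Let $\mathcal F_t$ be the augmented $\sigma$-field generated by its increments before time $t$; progressive measurability refers to this filtration. The driver $\mathbf B$ is the canonical geometric lift of the fractional Brownian motion

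$$
B_t=\int_{\mathbb R}\big(k_{H+1/2}(t-r)-k_{H+1/2}(-r)\big)\,dW_r .
$$

Two quantities enter the answer. The first depends only on an exponent $\beta\in(1/2,1)$. Let $\mathcal S$ be the set of holomorphic functions on $\{\operatorname{Re}z>0\}$ that are bounded by $1$ in modulus and real on $(0,\infty)$. With $\nu(dx)=\pi^{-1}\sin(\pi\beta)\,x^{-\beta}dx$, define for $\varphi\in\mathcal S$

$$
\kappa(\varphi)=\tfrac12\sup_{x>0}x\big(1-\varphi(x)\big),\qquad
\zeta_\varphi(r)=\int_0^\infty\varphi(x)\,\mathrm e^{-xr}\,\nu(dx),\qquad
D(\varphi)=\int_0^\infty\zeta_\varphi(r)^2\,dr,
$$

and put

$$
\mathfrak q_\beta=\inf\{D(\varphi):\ \varphi\in\mathcal S,\ \kappa(\varphi)\le1\}.
\tag{1.3}
$$

For the second, let $P^x_t$ be the gradient of the remaining cost with respect to $X_t$, with $u$ held fixed. Let $A^u_t$ be the $\ell\times d$ matrix with entries $P^x_t\cdot\partial_{a_j}\lambda_i(X_t,\gamma_t)$, where $\lambda_i(x,a)$ is the $i$-th column of $\lambda$. Writing $\mathcal O$ for the random set of pathwise optimal pseudo-controls, put

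$$
\Theta=\min_{u\in\mathcal O}\int_0^T\operatorname{Tr}\Big[\big(\tfrac12(A^u_t)^\top\,\nabla^2\tilde f(u_t)^{-1}A^u_t\big)^{\frac1{2\beta}}\Big]dt .
\tag{1.4}
$$

**Theorem 1.1 (Summary of the main results).** *Let $H\in(1/4,1/2]$ and $b,\lambda,f\in C_b^\infty$. Let $g$ be smooth with bounded derivatives of all positive orders, and let $\tilde f\in C^2$ satisfy $\nabla^2\tilde f\ge c_0\,\mathrm{Id}$ for some $c_0>0$.*

*(i) Suppose $1-H<\alpha<1$ and set $\beta=\alpha+H-\frac12$. Then $\Theta$ is an integrable random variable and*

$$
\lim_{R\to\infty}R^{2\beta-1}\big(V(R)-\bar v\big)=\mathfrak q_\beta\Big(\frac{\sin\pi\alpha}{\sin\pi\beta}\Big)^2(\mathbb E\,\Theta)^{2\beta}.
\tag{1.5}
$$

*Moreover,*

$$
0<\mathfrak q_\beta\le\frac{2^{1-2\beta}}{(2\beta-1)\,\Gamma(1-\beta)^2}.
\tag{1.6}
$$

*The limit is positive if the matrix $(\nabla g(x)\cdot\partial_{a_j}\lambda_i(x,a))_{j,i}$ is non-zero for every $(x,a)$.*

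*(ii) If $\alpha=1$, there is a constant $C$ such that $V(R)-\bar v\le C\exp(-2R/(e+\ell))$ for all $R\ge0$.*

Neither convexity of $J$ nor uniqueness of its minimiser is assumed. Compared with [CCI24] we require more smoothness and a strongly convex penalty. For large $q$, the penalty $|u|^2+|u|^q$ is admissible in both settings.

### 1.1 A toy model: an insider who pays for information

Consider a Brownian variant of the trading example in [CCI24]. The wealth satisfies $dX_t=\lambda(\gamma_t)\,dB_t$, where $\lambda\in C_b^\infty(\mathbb R)$, $\lambda'(0)\neq0$ and $a_0=0$. The trader maximises $X_T-\frac12\int_0^Tu_t^2\,dt$. Here $A^u_t=-\lambda'(\gamma_t)$, so $\Theta>0$.

To come within $\varepsilon$ of the clairvoyant value, the trader needs at most $\log(1/\varepsilon)+C$ nats if $\alpha=1$. If $1/2<\alpha<1$, the number of nats needed has exact order $\varepsilon^{-1/(2\alpha-1)}$.

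The linear coefficient $\lambda(a)=a$ illustrates the difference. Its optimiser is $u_t=\int_t^Tk_\alpha(r-t)\,dB_r$. For $\alpha=1$ this is $B_T-B_t$, and one number about the future suffices. For $\alpha<1$ the singular kernel makes the trader react to the immediate future at every instant.

## 2 Rough flows and pathwise optimal controls

### 2.1 Setup

In Sections 2.1 and 2.2 we allow $1-H<\alpha\le1$. Choose a non-integer $p\in(1/H,4)$ close to $1/H$, and $\rho\in(1/\alpha,2)$, such that

$$
\tfrac1p+\tfrac1\rho>1,\qquad \epsilon_0:=\tfrac1p+\min\big(\tfrac1p,\alpha-\tfrac12\big)-H>0 .
$$

Put $s=\alpha+H-1$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$ in time, and $\|\cdot\|_\rho$ for $\rho$-variation. Constants $C$ are deterministic and may change from line to line. We use three known facts.

**(F1)** We have $\|I^\alpha u\|_{1/\alpha\text{-var};[t,t']}\le C|t'-t|^{\alpha-1/2}\|u\|$. This is the embedding of [FV06] applied to $I^\alpha u\in W^{\alpha,2}$. By Arzelà–Ascoli and interpolation, $I^\alpha$ is compact from $L^2$ to $C^{\rho\text{-var}}$.

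**(F2)** A geometric $p$-rough path and a path of finite $\rho$-variation have a canonical joint lift, whose norm is bounded by a constant times the sum of their norms. An equation with $C_b^\infty$ vector fields and a geometric driver generates a flow $F$ of smooth diffeomorphisms. The displacement $F-\mathrm{id}$ and each derivative of $F^{\pm1}$ are bounded, uniformly over drivers of bounded $p$-variation, and depend continuously on the driver [FV10, Section 9.4 and Chapters 10–11]. Derivatives in directions of finite $\rho$-variation are given by Duhamel's formula [CFV09].

**(F3)** The interval $[0,T]$ can be split into $N$ intervals on each of which $\mathbf B$ has $p$-variation at most $1$, where $\mathbb E\,\mathrm e^{CN}<\infty$ for every $C$ [CLL13]. The $1/p$-Hölder norm of $\mathbf B$ has moments of all orders [FV10, Chapter 15].

By (F1) and (F2), equation (1.1) makes sense for all $u\in L^2$. Write $J(u)=\Phi(u)+\int_0^T\tilde f(u_t)\,dt$. The extended state $\mathsf x_t=(X_t,\gamma_t,\int_0^tf(X_r,\gamma_r)\,dr)$ solves

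$$
d\mathsf x=\mathsf V_0(\mathsf x)\,dt+\mathsf V(\mathsf x)\,d\mathbf B+\mathsf E\,d\gamma,
\tag{2.1}
$$

where $\mathsf V_0=(b,0,f)$, $\mathsf V=(\lambda,0,0)$ and $\mathsf Ea=(0,a,0)$. Denote its flow by $F^u_{t,t'}$. With $\hat g(x,a,c)=g(x)+c$, the costate is

$$
P_t=(P^x_t,P^a_t,1)=\nabla(\hat g\circ F^u_{t,T})(\mathsf x_t).
$$

For a $1/p$-Hölder path $Y$, we define $\int_t^Tk_\alpha(r-t)\,dY_r$ by

$$
\mathcal IY(t)=k_\alpha(T-t)(Y_T-Y_t)-\int_t^Tk_\alpha'(r-t)(Y_r-Y_t)\,dr .
$$

Finally, set $Z^u=-\mathcal IP^a$ and $G=\mathcal IB$.

### 2.2 The first variation

The next result is proved in Appendix A.

**Proposition 2.1.** *There are a random variable $\Xi\ge1$ with moments of all orders and a closed ball $\mathcal B\subset L^2$, centred at $0$ and of radius $C(1+N)^{1/2}$, with the following almost sure properties. The ball contains the unit neighbourhood of $\{J\le J(0)+1\}$, and $|J(0)|+|\inf_{L^2}J|\le\Xi$. For $u,u'\in\mathcal B$:*

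*(a) $|\Phi(u')-\Phi(u)-\langle Z^u,u'-u\rangle|\le\Xi\,\|I^\alpha(u'-u)\|_\rho^2$.*

*(b) The paths $P$, $A^u$ and $Z^u$ are continuous and bounded by $\Xi$. If $u_n\rightharpoonup u$ in $\mathcal B$, then $\Phi(u_n)\to\Phi(u)$, and $A^{u_n}\to A^u$ and $Z^{u_n}\to Z^u$ uniformly.*

*(c) If $\alpha<1$ and $t\le t'$, then $|Z^u_{t'}-Z^u_t-A^u_t(G_{t'}-G_t)|\le\Xi\,|t'-t|^{s+\epsilon_0}$.*

Let $\tilde f^*$ be the convex conjugate of $\tilde f$. The map $\Psi=\nabla\tilde f^*=(\nabla\tilde f)^{-1}$ is $C^1$ and Lipschitz. The Bregman divergence $\mathsf d(x,x')=\tilde f(x)-\tilde f(x')-\nabla\tilde f(x')\cdot(x-x')$ satisfies

$$
\mathsf d(x,x')\ge\tfrac{c_0}2|x-x'|^2,\qquad \mathsf d(\Psi(z),\Psi(z'))\le\tfrac1{2c_0}|z-z'|^2 .
\tag{2.2}
$$

The second inequality holds because its left side is a Bregman divergence of $\tilde f^*$.

**Corollary 2.2.** *The minimisers of $J$ over $L^2$ form a non-empty weakly compact set. Each minimiser $u^*$ satisfies $u^*=\Psi(-Z^{u^*})$ and is therefore continuous, so this set is $\mathcal O$. For $u\in\mathcal B$,*

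$$
J(u)-v\le\int_0^T\mathsf d(u_t,u_t^*)\,dt+\Xi\,\|I^\alpha(u-u^*)\|_\rho^2 .
\tag{2.3}
$$

*Proof.* By Proposition 2.1 and convexity of $\tilde f$, the functional $J$ is weakly lower semicontinuous on $\mathcal B$. This gives the first claim. Let $u^*$ be a minimiser and $y=\Psi(-Z^{u^*})$. Convexity and (a) give

$$
0\le J(u^*+\varepsilon(y-u^*))-J(u^*)\le-\varepsilon\int_0^T\mathsf d(u^*_t,y_t)\,dt+O(\varepsilon^2),
$$

so $u^*=y$. Now (2.3) follows from (a). ∎

It follows that $v$ is the infimum of $J$ over a countable dense set of continuous controls, so it is measurable. By (b), the minimum in (1.4) is attained.

### 2.3 The small-scale structure

From here until Section 6.2 we assume $\alpha<1$, and we write

$$
\beta=s+\tfrac12,\qquad \theta=1-\frac1{2\beta},\qquad \chi=\frac{\sin\pi\alpha}{\sin\pi\beta}.
$$

Both $s$ and $\theta$ lie in $(0,1/2)$.

The *cells of level $j$* are the $2^j$ dyadic subintervals of $[0,T]$. A *step function* is a function that is constant on the cells of some level. Let $\Pi_j$ denote averaging over the cells of level $j$, let $\Pi_j^\perp=1-\Pi_j$, and put

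$$
\|y\|_*=\|y\|+\sup_j2^{js}\|\Pi_j^\perp y\|.
$$

For an interval $I$ with right endpoint $t_1$, define

$$
G^I_t=\int_t^{t_1}k_\beta(r-t)\,dW_r,\qquad t\in I .
$$

The following lemma, proved in Appendix B, isolates the part of $G$ that is expensive to describe.

**Lemma 2.3.** *The variable $\|G\|_*$ has moments of all orders. There is a progressively measurable process $G^{\rm ad}$ with $L^2$ paths and the following property. Fix any level, and let $G^{\rm loc}$ equal $G^I$ on each cell $I$ of that level. Then, almost surely,*

$$
2^{js}\big\|\Pi_j^\perp(G-\chi G^{\rm loc}-G^{\rm ad})\big\|\to0 .
$$

**Definition 2.4.** Fix a realisation of the noise and a continuous map $U:[0,T]\to\mathbb R^{\ell\times d}$. A bounded sequence $(y_n)$ in $L^2$ is *tangent to $UG$* if

$$
2^{js}\|\Pi_j^\perp y_n-U\,\Pi_j^\perp G\|\to0\qquad\text{as }\min(n,j)\to\infty .
$$

A single path is regarded as a constant sequence.

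**Lemma 2.5.** *Let $u_n\in\mathcal B$ converge weakly to $u^*\in\mathcal O$, and let $\mu_n\to0$ be step functions of one fixed level. Then $y_n=\Psi(\mu_n-Z^{u_n})$ converges uniformly to $u^*$ and is tangent to $UG$, where $U=-\nabla^2\tilde f(u^*)^{-1}A^{u^*}$. In particular, $u^*$ is tangent to $UG$.*

*Proof.* Uniform convergence follows from Proposition 2.1(b). Parts (b) and (c) and the continuity of $D\Psi$ give, for $t,t'$ in the same cell of level $j$,

$$
|y_n(t)-y_n(t')-U_t(G_t-G_{t'})|\le o(1)\,|G_t-G_{t'}|+C\,\Xi\,2^{-j(s+\epsilon_0)},
$$

uniformly as $\min(n,j)\to\infty$. Average over $t'$ in the cell and take the $L^2$ norm in $t$. The first term on the right contributes at most $o(1)\sqrt2\,\|\Pi_j^\perp G\|=o(2^{-js})$. ∎

## 3 Codebooks

We replace the constraint on entropy by a price $\delta\in(0,1]$ per nat, as is customary in quantisation theory [GLL02].

**Definition 3.1.** A *codebook* $\mathcal C$ is a countable family of progressively measurable processes $z^m$ with $L^2$ paths, together with *lengths* $l_m$ satisfying $\sum_m\mathrm e^{-l_m}\le1$. A *weight* is a step function $Q$ whose values are symmetric positive definite matrices with rational entries. We write $|x|_{Q_t}^2=x^\top Q_tx$ and $\|y\|_Q^2=\int|y_t|^2_{Q_t}dt$. For each realisation of the noise, we set

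$$
\operatorname{cost}_\delta(y,Q;\mathcal C)=\inf_m\big\{\|y-z^m\|_Q^2+\delta l_m\big\}.
$$

We omit $Q$ when it is the identity.

Gibbs' inequality gives $\operatorname{Ent}(M)\le\mathbb E\,l_M$, with equality for $l_m=-\log\mathbb P(M=m)$. Choosing $M$ to be a near-minimising index, we obtain

$$
\inf_{R\ge0}\{V(R)+\delta R\}=\inf_{\mathcal C}\ \mathbb E\,\inf_m\{J(u^m)+\delta l_m\},
\tag{3.1}
$$

where $\mathcal C=(u^m,l_m)_m$ ranges over codebooks with essentially bounded paths.

We use two operations on codebooks. The *union* of $\mathcal C_1,\mathcal C_2,\dots$ is formed after adding $i$ to every length in $\mathcal C_i$. Its cost exceeds that of $\mathcal C_i$ by at most $i\delta$. The *sum* $\mathcal C+\mathcal C'$ consists of all sums of codewords, with lengths added. For $\eta>0$,

$$
\operatorname{cost}_\delta(y+r,Q;\mathcal C+\mathcal C')\le(1+\eta)\operatorname{cost}_\delta(y,Q;\mathcal C)+(1+\eta^{-1})\operatorname{cost}_\delta(r,Q;\mathcal C').
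\tag{3.2}
$$

Remainders will be described by a deterministic codebook, in the spirit of [BS67]. For each $j\ge0$ and $\mathbf n\in\mathbb Z^{\ell2^j}$, let $\mathcal D_\delta$ contain the step function of level $j$ whose orthonormal Haar coefficients are $\sqrt\delta\,\mathbf n$. Give it the length $|\mathbf n|_1+2\ell2^j$. This defines a codebook because $\sum_{n\in\mathbb Z}\mathrm e^{-|n|}<\mathrm e$.

**Lemma 3.2.** *For all $r\in L^2$ and $j\ge0$, with $C$ depending only on $\ell$,*

$$
\operatorname{cost}_\delta(r;\mathcal D_\delta)\le\|\Pi_j^\perp r\|^2+C\delta2^j+C\sqrt\delta\Big(\|r\|+\sum_{i<j}2^{i/2}\|\Pi_i^\perp r\|\Big).
\tag{3.3}
$$

*Consequently:*

*(a) $\operatorname{cost}_\delta(r;\mathcal D_\delta)\le C(1+\|r\|_*^2)\,\delta^\theta$.*

*(b) If $\delta_n\to0$, $(r_n)$ is bounded in $L^2$, and $\limsup_{n,j\to\infty}2^{js}\|\Pi_j^\perp r_n\|\le a$, then*

$$
\limsup_n\delta_n^{-\theta}\operatorname{cost}_{\delta_n}(r_n;\mathcal D_{\delta_n})\le Ca^{1/\beta}.
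$$

*Proof.* Round the Haar coefficients of $\Pi_jr$ towards zero to multiples of $\sqrt\delta$. Cauchy–Schwarz on each level gives (3.3). For (a), take $2^j$ comparable to $\delta^{-1/(2\beta)}$ and use $s<1/2$.

For (b), fix $a'>a$ and take $2^j$ comparable to $(a'^2/\delta_n)^{1/(2\beta)}$. For large $n$, the bound $\|\Pi_i^\perp r_n\|\le a'2^{-is}$ fails only on a fixed finite set of levels. These levels and the term $\|r_n\|$ contribute $O(\sqrt{\delta_n})=o(\delta_n^\theta)$. The remaining terms total at most $C\delta_n2^j\le Ca'^{1/\beta}\delta_n^\theta$. ∎

## 4 The scalar Gaussian problem

In this section $W$ is one-dimensional, except in (I1), and $k=k_\beta$. Thus $k(r)=\int\mathrm e^{-xr}\nu(dx)$. We show that, at unit price, describing $G^{[0,L]}$ costs asymptotically

$$
\mathfrak k_\beta:=\inf_{\varphi\in\mathcal S}\{\kappa(\varphi)+D(\varphi)\}
$$

per unit time. In the proofs, $\kappa(\varphi)$ appears as an information rate and $D(\varphi)$ as a prediction error.

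**Lemma 4.1.** *The bounds (1.6) hold, and $\mathfrak k_\beta=\min_{a>0}(a+\mathfrak q_\beta a^{1-2\beta})$. For every $\varphi\in\mathcal S$,*

$$
\kappa(\varphi)=\frac1{2\pi}\int_{\mathbb R}\operatorname{Re}\big(1-\varphi(i\xi)\big)\,d\xi .
\tag{4.1}
$$

*Proof.* Poisson's formula reads

$$
x(1-\varphi(x))=\frac1\pi\int_{\mathbb R}\frac{x^2}{x^2+\xi^2}\operatorname{Re}(1-\varphi(i\xi))\,d\xi,
$$

and monotone convergence gives (4.1).

Replacing $\varphi$ by $\varphi(\cdot/a)$ multiplies $\kappa$ by $a$ and $D$ by $a^{1-2\beta}$. If $\kappa(\varphi)=0$, then $\varphi\equiv1$ and $D(\varphi)=\infty$. This proves the formula for $\mathfrak k_\beta$.

The class $\mathcal S$ is compact for locally uniform convergence. Both $\kappa$ and $D$ are lower semicontinuous, the latter by dominated convergence for $\zeta_\varphi(r)$ and Fatou's lemma. Hence the infimum (1.3) is attained. If it were zero, uniqueness of Laplace transforms would force $\varphi\equiv0$, contradicting $\kappa(\varphi)\le1$.

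Finally, $\varphi(z)=\mathrm e^{-2/z}$ has $\kappa(\varphi)=1$. The substitution $x=1/w$ gives

$$
D(\varphi)=\frac{\sin^2\pi\beta}{\pi^2}\iint\frac{\mathrm e^{-2(w+w')}(ww')^{\beta-1}}{w+w'}\,dw\,dw'=\frac1{\Gamma(1-\beta)^2}\int_2^\infty\tau^{-2\beta}d\tau,
$$

which is the upper bound in (1.6). ∎

We need three results from information theory and stochastic analysis.

**(I1)** [Yor85, Föl86] If $M$ is a message of finite entropy, then $W=\widetilde W+\int_0^\cdot\vartheta_t\,dt$, where $\widetilde W$ is a Brownian motion and $\vartheta$ is progressive for $(\mathcal F_t\vee\sigma(M))$. Moreover, $\frac12\mathbb E\int|\vartheta|^2\le\operatorname{Ent}(M)$.

**(I2)** [Föl86] The law of a Brownian motion plus an adapted drift $\int_0^\cdot\vartheta_t\,dt$ has relative entropy at most $\frac12\mathbb E\int|\vartheta|^2$ with respect to Wiener measure.

**(I3)** [LEG18, Theorem 1] Let $Y,Y'$ take values in Polish spaces and have mutual information $\iota<\infty$. There is a random variable $Y''$, independent of $Y$, such that $Y'$ can be represented as a function of $(Y,Y'')$ and $\operatorname{Ent}(Y'\mid Y'')\le\iota+\log(1+\iota)+C$, with $C$ universal.

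### 4.1 The lower bound

Let $\mathsf e(L)$ be the infimum of

$$
\mathbb E\int_0^L\Big(|G^{[0,L]}_t-z_t|^2+\tfrac12\vartheta_t^2\Big)dt
\tag{4.2}
$$

over all filtered spaces carrying a Brownian motion $\widetilde W$ and progressive processes $z,\vartheta$ such that $W=\widetilde W+\int_0^\cdot\vartheta$ has the Wiener law.

**Lemma 4.2.** *We have $\liminf_{L\to\infty}\mathsf e(L)/L\ge\mathfrak k_\beta$.*

*Proof.* Suppose that (4.2) is finite. Projecting onto the Gaussian space of $\widetilde W$, write

$$
\vartheta_t=\int_0^tK(t,\sigma)\,d\widetilde W_\sigma+\mathsf m_t,
$$

where $\mathsf m_t$ is orthogonal to that space. The kernel $K$ defines a Hilbert–Schmidt Volterra operator. Put $S=1+K$. For $h\in L^2[0,L]$ we have the orthogonal decomposition

$$
\int h\,dW=\int S^*h\,d\widetilde W+\langle h,\mathsf m\rangle .
\tag{4.3}
$$

Since $W$ has the Wiener law, $1=SS^*+\mathbb E[\mathsf m\otimes\mathsf m]$. Thus $S$ is a contraction. Moreover, $-K-K^*=KK^*+\mathbb E[\mathsf m\otimes\mathsf m]$ is a positive operator with trace $\mathbb E\int\vartheta^2$.

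We now average over time. Set

$$
\psi(x)=\frac1L\int_0^{L-x}K(\sigma+x,\sigma)\,d\sigma,\qquad \varphi(z)=1+\int_0^L\psi(x)\,\mathrm e^{-zx}dx .
$$

With $h_\xi(t)=L^{-1/2}\mathrm e^{i\xi t}$ we have $\varphi(i\xi)=\langle Sh_\xi,h_\xi\rangle$. As $\varphi$ is bounded on the half-plane, it belongs to $\mathcal S$. Plancherel's theorem and (4.1) give

$$
\tfrac12\mathbb E\int_0^L\vartheta_t^2\,dt=\frac L{4\pi}\int_{\mathbb R}\big\langle(-K-K^*)h_\xi,h_\xi\big\rangle\,d\xi=L\,\kappa(\varphi).
$$

Next, both $z_t$ and $\mathsf m$ are orthogonal to the increments of $\widetilde W$ after time $t$. Apply (4.3) with $h=k(\cdot-t)$ and project onto those increments. This yields

$$
\mathbb E\|G^{[0,L]}-z\|^2\ge\int_0^L\!\!\int_r^L\Delta(r,\sigma)^2\,d\sigma\,dr,\qquad
\Delta(r,\sigma)=k(r)+\int_0^{L-\sigma}K(\sigma+x,\sigma)\,k(r+x)\,dx .
$$

The mean of $\Delta(r,\cdot)$ over $[0,L]$ is $k(r)+\int\psi(x)k(r+x)\,dx=\zeta_\varphi(r)$.

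Consider a sequence $L\to\infty$ along which (4.2) is $O(L)$. Then $\|K\|_{\rm HS}=O(L^{1/2})$, so for fixed $r$

$$
\frac1L\Big|\int_0^r\Delta(r,\sigma)\,d\sigma\Big|\le\frac{rk(r)+\sqrt r\,\|K\|_{\rm HS}\,\|k\|_{L^2(0,2L)}}L=O(L^{\beta-1})\to0 .
$$

Along a subsequence, the functions $\varphi$ converge to some $\varphi_\infty\in\mathcal S$. Cauchy–Schwarz in $\sigma$ and Fatou's lemma in $r$ now show that the lower limit of (4.2) divided by $L$ is at least $D(\varphi_\infty)+\kappa(\varphi_\infty)$. ∎

### 4.2 The upper bound

**Lemma 4.3.** *There are codebooks $\mathcal C_L$ on $[0,L]$, adapted to the increments of $W$ on that interval, such that*

$$
\mathbb E\Big(L^{-1}\operatorname{cost}_1(G^{[0,L]};\mathcal C_L)-\mathfrak k_\beta\Big)_+\to0\qquad\text{as }L\to\infty .
$$

*Proof.* Fix $\varphi\in\mathcal S$ with $\kappa=\kappa(\varphi)$ and $D=D(\varphi)$ finite.

*Step 1: a square-integrable kernel.* Since $|1-\varphi|^2\le2\operatorname{Re}(1-\varphi)$, formula (4.1) shows that $\varphi-1$ lies in the Hardy space $H^2$. It is therefore the Laplace transform of a real function $\psi\in L^2(0,\infty)$. The operator $Sh=h+\psi*h$ is a contraction of $L^2(0,\infty)$, and $S^*\mathrm e^{-x\,\cdot}=\varphi(x)\mathrm e^{-x\,\cdot}$.

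For $\varepsilon\in(0,1)$, define

$$
k^\varepsilon(r)=\int_0^\infty\frac x{x+\varepsilon}\,\mathrm e^{-xr}\,\nu(dx),\qquad r>0,
$$

and extend it by zero. This integral converges absolutely in $L^2(0,\infty)$, and

$$
S^*k^\varepsilon=\zeta_\varphi-\varepsilon\int_0^\infty\mathrm e^{-\varepsilon y}\zeta_\varphi(\cdot+y)\,dy .
$$

The multiplier $z/(z+\varepsilon)$ has modulus at most one on the imaginary axis. Hence $\|S^*k^\varepsilon\|^2\le D$.

*Step 2: one block.* Let $S_0=1+K$ be the compression of $S$ to $L^2[0,L_0]$. By (4.1), the positive operator $-K-K^*$ has trace $2L_0\kappa$. So $1-S_0S_0^*$ is positive, with trace $2L_0\kappa-\|K\|_{\rm HS}^2$.

Take a centred Gaussian element $\mathsf m$ of $L^2[0,L_0]$ with covariance $1-S_0S_0^*$, and an independent Brownian motion $\widetilde W$. Put

$$
\vartheta_t=\mathsf m_t+\int_0^tK(t,\sigma)\,d\widetilde W_\sigma,\qquad W=\widetilde W+\int_0^\cdot\vartheta_t\,dt .
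$$

By (4.3), $W$ is a Brownian motion. Applying (I2) conditionally on $\mathsf m$ shows that the mutual information of $\mathsf m$ and $W$ is at most $\frac12\mathbb E\int\vartheta^2=L_0\kappa$.

Let $h_t$ be the restriction of $k^\varepsilon(\cdot-t)$ to $[0,L_0]$. We estimate the target $\int h_t\,dW$ by

$$
z_t=\langle h_t,\mathsf m\rangle+\int_0^tS_0^*h_t\,d\widetilde W .
$$

The mean square error at time $t$ is $\|S^*(k^\varepsilon\mathbf 1_{[0,L_0-t]})\|^2$. Its integral is at most $L_0(D+o(1))$ as $L_0\to\infty$.

The estimate can be computed from $\mathsf m$ and the past of $W$. Indeed, $K$ is quasinilpotent, so $S_0^*$ is invertible and its inverse preserves the functions supported in $[0,t]$. With $\tilde h_t=(S_0^*)^{-1}(\mathbf 1_{[0,t]}S_0^*h_t)$, identity (4.3) gives

$$
z_t=\int_0^t\tilde h_t\,dW+\langle h_t-\tilde h_t,\mathsf m\rangle .
$$

Each value of $\mathsf m$ thus determines a progressive codeword.

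Apply (I3) to $(Y,Y')=(W,\mathsf m)$. Fix a value of $Y''$ for which the conditional error plus the conditional entropy does not exceed its mean. Under this conditioning $W$ is still a Brownian motion, and $\mathsf m$ is countably valued. We obtain a codebook for the target with expected cost at most $L_0(D+\kappa+o(1))$.

*Step 3: many blocks.* Cut $[0,L]$ into blocks of length $L_0$ and one shorter block. Use a copy of this codebook on each full block, adding the lengths. By the law of large numbers, the sum of the block costs divided by $L$ converges in $L^1(\mathbb P)$. Its limit is a constant bounded by $D+\kappa+o(1)$, where $o(1)$ refers to $L_0\to\infty$.

The process $G^{[0,L]}$ is the concatenation of the block targets plus two remainders $r^{(1)}$ and $r^{(2)}$. The first collects the part of $\int_t^Lk^\varepsilon(\sigma-t)\,dW_\sigma$ omitted by the blocks. It satisfies

$$
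\limsup_{L\to\infty}\frac1L\,\mathbb E\|r^{(1)}\|^2\le\frac1{L_0}\int_0^{L_0}\|k^\varepsilon\mathbf 1_{(a,\infty)}\|^2\,da,
$$

and the right side tends to zero as $L_0\to\infty$. We approximate $r^{(1)}$ by zero.

The second remainder is $r^{(2)}_t=\int_t^Lq(\sigma-t)\,dW_\sigma$, where $q=k-k^\varepsilon$. The function $q$ is positive and decreasing, with $q(0+)=\varepsilon^{1-\beta}$, $q\le k$ and $|q'|\le|k'|$. Therefore

$$
\mathbb E|r^{(2)}_{t+\tau}-r^{(2)}_t|^2\le\int_0^\tau q^2+\int_0^\infty\big(q(x)-q(x+\tau)\big)^2dx\le C\min(\tau^{2s},\,\tau\varepsilon^{1-2s}).
$$

Apply (3.3) on $[0,L]$ with $\delta=1$, writing $\tau_i=2^{-i}L$. This gives

$$
\frac1L\,\mathbb E\operatorname{cost}_1(r^{(2)};\mathcal D_1)\le C\Big(\tau_j\varepsilon^{1-2s}+\tau_j^{-1}+L^{s-\frac12}+\sum_{i<j}\min\big(\tau_i^{s-\frac12},\varepsilon^{\frac12-s}\big)\Big).
$$

Choose $\tau_j$ comparable to $\varepsilon^{s-1/2}$. As $L\to\infty$, the upper limit of the right side is at most $C\varepsilon^{1/2-s}(1+|\log\varepsilon|)$.

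Combine the three descriptions using (3.2). Choose, in this order, $\eta$ small, $\varphi$ nearly optimal, $\varepsilon$ small and $L_0$ large. The upper limit of the expectation in the statement is then as small as we please. A diagonal choice of the parameters completes the proof. ∎

## 5 Coding paths with anticipating coefficients

The coefficient $U$ in Lemma 2.5 depends on the whole noise. We therefore need a statement that holds for all $U$ outside a single null set. Define

$$
\Lambda(U,Q)=\mathfrak k_\beta\,\chi^{1/\beta}\int_0^T\operatorname{Tr}\big[(U_t^\top Q_tU_t)^{\frac1{2\beta}}\big]\,dt .
$$

**Proposition 5.1.** *Let $\delta_n\to0$.*

*(a) For any codebooks $\mathcal C_n$, there is a deterministic subsequence along which the following holds almost surely. For every weight $Q$, every continuous $U$, and every $(y_n)$ tangent to $UG$,*

$$
\liminf_n\delta_n^{-\theta}\operatorname{cost}_{\delta_n}(y_n,Q;\mathcal C_n)\ge\Lambda(U,Q).
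$$

*Here $(y_n)$ may be indexed by a further subsequence depending on the noise.*

*(b) There are codebooks $\mathcal C_n$ and a deterministic subsequence along which the following holds almost surely. For every weight $Q$, every continuous $U$, and every $y$ tangent to $UG$,*

$$
\limsup_n\delta_n^{-\theta}\operatorname{cost}_{\delta_n}(y,Q;\mathcal C_n)\le\Lambda(U,Q).
$$

*Proof.* Fix a deterministic weight $Q$ and a deterministic step function $\bar U$ with rational entries. Choose a level on whose cells both are constant, and define $G^{\rm loc}$ at that level. Put

$$
\bar y=\chi\bar UG^{\rm loc},\qquad\bar\Lambda=\Lambda(\bar U,Q),\qquad c(\mathcal C)=\delta^{-\theta}\operatorname{cost}_\delta(\bar y,Q;\mathcal C).
$$

*Step 1: bounds in expectation.* On each cell $I$, take a singular value decomposition $\chi Q^{1/2}\bar U=\sum_i\sigma_i\mathsf u_i\mathsf v_i^\top$ with $\sigma_i>0$. For a process $z$, set $z_i=\sigma_i^{-1}\mathsf u_i\cdot Q^{1/2}z$. Then

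$$
\int_I|\bar y-z|_Q^2\,dt\ge\sum_i\sigma_i^2\int_I|\mathsf v_i\cdot G^I-z_i|^2\,dt,
$$

with equality when $z=Q^{-1/2}\sum_i\sigma_i\mathsf u_iz_i$.

Rescale time in the $i$-th term by $(\sigma_i^2/\delta)^{1/(2\beta)}$. By Brownian scaling, that term becomes $\delta$ times the squared error for $G^{[0,L_{I,i}]}$, where

$$
L_{I,i}=|I|\,(\sigma_i^2/\delta)^{\frac1{2\beta}},\qquad\delta\,\mathfrak k_\beta\sum_{I,i}L_{I,i}=\delta^\theta\bar\Lambda .
$$

Summing the codebooks of Lemma 4.3 gives codebooks $\mathcal C^0_\delta$ with

$$
\mathbb E\big(c(\mathcal C^0_\delta)-\bar\Lambda\big)_+\to0 .
\tag{5.1}
$$

Conversely, take any codebook of finite expected cost, and let $M$ be a near-minimising index. By (I1),

$$
\mathbb E\,l_M\ge\operatorname{Ent}(M)\ge\tfrac12\sum_{I,i}\mathbb E\int_I(\mathsf v_i\cdot\vartheta_t)^2\,dt .
$$

Drift energy is invariant under Brownian scaling. The expected cost is therefore at least $\delta\sum_{I,i}\mathsf e(L_{I,i})$. Lemma 4.2 gives

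$$
\liminf_{\delta\to0}\ \inf_{\mathcal C}\ \mathbb E\,c(\mathcal C)\ge\bar\Lambda .
\tag{5.2}
$$

*Step 2: a lower bound in probability.* Let $\mathcal C_\delta$ be arbitrary, and apply (5.2) to its union with $\mathcal C^0_\delta$. Together with (5.1), this yields

$$
\mathbb E\min\big(c(\mathcal C_\delta),\bar\Lambda\big)\ge\mathbb E\min\big(c(\mathcal C_\delta),c(\mathcal C^0_\delta)\big)-\mathbb E\big(c(\mathcal C^0_\delta)-\bar\Lambda\big)_+\ge\bar\Lambda-o(1).
$$

Hence

$$
\mathbb E\big(\bar\Lambda-c(\mathcal C_\delta)\big)_+\to0 .
\tag{5.3}
$$

*Step 3: general coefficients.* For (a), apply (5.3) to the codebooks $\mathcal C_n-\bar UG^{\rm ad}+\mathcal D_{\delta_n}$. For (b), let $\mathcal C_n$ be the union, over all pairs $(Q,\bar U)$, of $\mathcal C^0_{\delta_n}+\bar UG^{\rm ad}+\mathcal D_{\delta_n}$. There are countably many pairs. Along one subsequence, the variables inside the expectations (5.1) and (5.3) therefore tend to zero almost surely for all pairs.

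Fix a realisation for which this and Lemma 2.3 hold. If $(y_n)$ is tangent to $UG$, then $r_n=y_n-\bar y-\bar UG^{\rm ad}$ is bounded in $L^2$. Since $\Pi_j^\perp$ commutes with $\bar U$ for large $j$, Lemma 2.3 gives

$$
\limsup_{n,j\to\infty}2^{js}\|\Pi_j^\perp r_n\|\le\|U-\bar U\|_\infty\|G\|_* .
$$

By (3.2) and Lemma 3.2(b), both assertions hold with $\Lambda(\bar U,Q)$ in place of $\Lambda(U,Q)$, up to a factor $1+\eta$ and an error $C_{\eta,Q}(\|U-\bar U\|_\infty\|G\|_*)^{1/\beta}$. Let $\bar U\to U$ uniformly, and then let $\eta\to0$. ∎

## 6 The information cost of the control problem

### 6.1 Fractional order

For codebooks $(u^m,l_m)_m$ of pseudo-controls, depending on $n$, put

$$
\mathcal X_n=\delta_n^{-\theta}\Big(\inf_m\{J(u^m)+\delta_nl_m\}-v\Big)\ge0,\qquad\Lambda_*=\mathfrak k_\beta\,\chi^{1/\beta}\,\Theta .
$$

To compare $J-v$ with a weighted squared error, we must control large deviations of $u$ and the second variation of $\Phi$. For the second variation we use

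$$
\|I^\alpha\Pi_j^\perp\|_{L^2\to C^{\rho\text{-var}}}\to0,
\tag{6.1}
$$

which follows from the compactness in (F1).

For large deviations we clip the codewords. A *tube* consists of a rational step function $\bar u$, a weight $Q$ and a rational $\varrho>0$. Its clipping map $\mathsf T$ projects $u_t$ onto $\{x:|x-\bar u_t|_{Q_t}\le\varrho\}$ in the norm $|\cdot|_{Q_t}$. There are countably many tubes, and clipping preserves progressive measurability. For $u^*\in\mathcal O$ and $\eta\in(0,1)$, continuity provides a tube such that, for all $t$,

$$
|u^*_t-\bar u_t|_{Q_t}\le\tfrac\varrho2,\qquad(1-\eta)Q_t\le\tfrac12\nabla^2\tilde f(x)\le(1+\eta)Q_t\quad\text{whenever }|x-\bar u_t|_{Q_t}\le6\varrho .
\tag{6.2}
$$

Let $U$ be as in Lemma 2.5. As $\eta\to0$, the quantity $\Lambda(U,Q)$ tends to $\mathfrak k_\beta\chi^{1/\beta}$ times the integral in (1.4) evaluated at $u^*$.

**Lemma 6.1.** *For any $\delta_n\to0$ and any codebooks, there is a subsequence along which $\liminf\mathcal X_n\ge\Lambda_*$ almost surely.*

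*Proof.* Apply Proposition 5.1(a) to the union, over all tubes, of the clipped codebooks. Fix a realisation in the resulting event for which $\liminf\mathcal X_n<\infty$, and pass to a further subsequence attaining this lower limit.

Choose codewords $u_n$, with lengths $l_n$, that attain the infimum up to $o(\delta_n^\theta)$. Then $J(u_n)\to v$. We may therefore assume that $u_n\rightharpoonup u^*\in\mathcal O$. Choose a tube satisfying (6.2). By (6.1), fix $j$ such that $\Xi\|I^\alpha\Pi_j^\perp\|^2\le\eta c_0/2$.

We compare $u_n$ with a control that has the same cell averages. On each cell $I$ of level $j$, let $\mu_n$ be the minimiser of

$$
\mu\mapsto\int_I\big(\tilde f^*(\mu-Z^{u_n}_t)-\mu\cdot u_n(t)\big)\,dt .
$$

These functions are strictly convex and coercive. They converge locally uniformly to a function whose unique minimiser is $0$, so $\mu_n\to0$. Put $y_n=\Psi(\mu_n-Z^{u_n})$. The first-order condition says that $\Pi_j(u_n-y_n)=0$, and hence $\langle\mu_n,u_n-y_n\rangle=0$. By Lemma 2.5, $y_n\to u^*$ uniformly and $(y_n)$ is tangent to $UG$.

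Since $Z^{u_n}=\mu_n-\nabla\tilde f(y_n)$, Proposition 2.1(a) and (2.2) give, for large $n$,

$$
\begin{aligned}
J(u_n)-v\ge J(u_n)-J(y_n)&\ge\int_0^T\mathsf d(u_n,y_n)\,dt-\Xi\,\|I^\alpha\Pi_j^\perp(u_n-y_n)\|_\rho^2\\
&\ge(1-\eta)\int_0^T\mathsf d(u_n,y_n)\,dt .
\end{aligned}
$$

For large $n$, the path $y_n$ lies in the tube. The function $\mathsf d(\cdot,y)$ increases along rays from $y$, so (6.2) gives, pointwise in time,

$$
\mathsf d(u_n,y_n)\ge(1-\eta)\min\big(|u_n-y_n|_Q,\,2\varrho\big)^2\ge(1-\eta)\,|\mathsf Tu_n-y_n|_Q^2 .
$$

Therefore

$$
J(u_n)-v+\delta_nl_n\ge(1-\eta)^2\big(\|\mathsf Tu_n-y_n\|_Q^2+\delta_nl_n\big).
$$

Proposition 5.1(a) yields $\liminf\mathcal X_n\ge(1-\eta)^2\Lambda(U,Q)$. Let $\eta\to0$. ∎

**Lemma 6.2.** *For any $\delta_n\to0$, there are codebooks of bounded pseudo-controls and a subsequence along which $\limsup\mathcal X_n\le\Lambda_*$ almost surely and $\sup_n\mathcal X_n$ is integrable.*

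*Proof.* Let $\mathcal C_n$ be given by Proposition 5.1(b). We use the union of the following codebooks: the single codeword $0$, the codebook $\Psi(-\mathcal D_{\delta_n})$, and $\mathsf T\mathcal C_n+\mathcal D_{\delta_n}$ for every tube.

Fix a good realisation, a minimiser $u^*$ in (1.4), and a tube satisfying (6.2). By Lemma 2.5, there are $z_n\in\mathcal C_n$, with lengths $l_n$, such that

$$
\|z_n-u^*\|_Q^2+\delta_nl_n\le\big(\Lambda(U,Q)+o(1)\big)\delta_n^\theta .
$$

The error $w_n=\mathsf Tz_n-u^*$ satisfies $|w_n|_Q\le\min(2\varrho,|z_n-u^*|_Q)$ pointwise.

Fix $j$ at least as large as the level of $Q$. Round the Haar coefficients of $-\Pi_jw_n$ to obtain $z_n'\in\mathcal D_{\delta_n}$, of length $O(\delta_n^{-1/2})$. The codeword $u_n=\mathsf Tz_n+z_n'$ then satisfies

$$
u_n-u^*=\Pi_j^\perp w_n+O(\sqrt{\delta_n})
$$

uniformly in time. For large $n$ we thus have $u_n\in\mathcal B$ and $|u_n-\bar u|_Q\le6\varrho$. Also $\|\Pi_j^\perp w_n\|_Q\le\|w_n\|_Q$. If $j$ is large enough, (2.3), (6.1) and (6.2) give

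$$
J(u_n)-v\le(1+2\eta)\|z_n-u^*\|_Q^2+O(\sqrt{\delta_n}).
$$

Since $\theta<1/2$, it follows that $\limsup\mathcal X_n\le(1+2\eta)\Lambda(U,Q)$. Let $\eta\to0$.

It remains to dominate $\mathcal X_n$. Proposition 2.1 gives $\|Z^{u^*}\|_*\le C\,\Xi\,(1+\|G\|_*)$. By Lemmas 2.3 and 3.2(a), there is a variable $\Xi'\ge1$ with moments of all orders and the following property. Some $z\in\mathcal D_{\delta_n}$, of length $l$, satisfies

$$
\|Z^{u^*}-z\|^2+\|u^*-\Psi(-z)\|^2+\delta_nl\le\Xi'\delta_n^\theta .
$$

If $\Xi'\delta_n^\theta\le1$, then $\Psi(-z)\in\mathcal B$, and (2.2) and (2.3) give $\mathcal X_n\le C\,\Xi\,\Xi'$. Otherwise the codeword $0$ gives the same bound, because $J(0)-v\le\Xi\le\Xi\,\Xi'\delta_n^\theta$. ∎

*Proof of Theorem 1.1(i).* Apply Lemma 6.1 to the codebooks of Lemma 6.2. Along a subsequence, $\mathcal X_n\to\Lambda_*$ almost surely and in $L^1$. In particular, $\Theta$ is measurable and integrable. Next apply Lemma 6.1 and Fatou's lemma to nearly optimal codebooks in (3.1). Since the sequence $\delta_n$ was arbitrary, we obtain

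$$
\mathsf F(\delta):=\inf_{R\ge0}\{V(R)-\bar v+\delta R\}=(\mathbb E\Lambda_*+o(1))\,\delta^\theta .
\tag{6.3}
$$

Let $R_\delta$ attain this infimum up to $o(\delta^\theta)$. For fixed $\eta\in(0,1)$,

$$
\mathsf F((1\pm\eta)\delta)\le\mathsf F(\delta)\pm\eta\,\delta R_\delta+o(\delta^\theta).
$$

Letting $\delta\to0$ and then $\eta\to0$ gives

$$
R_\delta=(\theta\,\mathbb E\Lambda_*+o(1))\,\delta^{\theta-1},\qquad V(R_\delta)-\bar v=\big((1-\theta)\,\mathbb E\Lambda_*+o(1)\big)\delta^\theta .
$$

The function $V$ is non-increasing, and $\theta/(1-\theta)=2\beta-1$. Hence

$$
R^{2\beta-1}(V(R)-\bar v)\to(1-\theta)\,\theta^{2\beta-1}(\mathbb E\Lambda_*)^{2\beta},
$$

including when $\mathbb E\Lambda_*=0$. Evaluating the minimum in Lemma 4.1 gives $(1-\theta)\theta^{2\beta-1}\mathfrak k_\beta^{2\beta}=\mathfrak q_\beta$. This proves (1.5).

Finally, $P^x_T=\nabla g(X_T)$. Under the stated condition, $A^u_T\ne0$ for every $u\in\mathcal O$. Since $A^u$ is continuous and the minimum in (1.4) is attained, $\Theta>0$. ∎

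### 6.2 Order one

Let $\alpha=1$, so that $Z^u=P^a$. We use the classical shooting principle: an extremal is determined, non-anticipatively, by its initial costate. For the maximum principle in pathwise control, see [DFG17].

*Proof of Theorem 1.1(ii).* For $\varpi\in\mathbb R^{e+\ell}$, let $Z_t(\varpi,u)$ be the $a$-component of $DF^u_{0,t}(\mathsf x_0)^{-\top}(\varpi,1)$. It depends only on $\varpi$ and on the restrictions of $u$ and $\mathbf B$ to $[0,t]$. For $n\in\mathbb N$, consider the equation

$$
u_t=\min\Big(1,\Big(n+1-\int_0^t|u_r|\,dr\Big)_+\Big)\,\Psi\big(-Z_t(\varpi,u)\big).
\tag{6.4}
$$

On the convex set $\{\|u\|_{L^1[0,t]}\le n+1\}$, Step 1 of Appendix A applies with at most $C(N+n)$ intervals. It shows that the inverse Jacobian is bounded and Lipschitz in $u\in L^1[0,t]$, with constant $\mathrm e^{C(N+n)}$. Outside this set the right side of (6.4) vanishes.

For $|\varpi|\le\varrho$, the right side is therefore bounded and Lipschitz in $(\varpi,u)$, with constant $(1+\varrho)\mathrm e^{C(N+n)}$. Picard iteration gives a unique solution $u^{n,\varpi}$, which is progressive and has bounded paths.

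Choose $n=\lceil C(1+N)\rceil$, with $C$ so large that $n\ge1+\|u\|_{L^1}$ on $\mathcal B$. Let $u^*\in\mathcal O$ have initial costate $(\varpi^*,1)$. Then $|\varpi^*|\le\Xi$, and $u^*=u^{n,\varpi^*}$ by Corollary 2.2. For $|\varpi-\varpi^*|\le1$, Grönwall's lemma gives

$$
\|u^{n,\varpi}-u^*\|_\infty+\|Z(\varpi,u^{n,\varpi})-Z^{u^*}\|_\infty\le\mathrm e^{\Xi'}|\varpi-\varpi^*|,
$$

where $\Xi'=C\,\Xi\,\mathrm e^{CN}$ is integrable. When the right side is small, the cut-off in (6.4) is inactive, and (2.2) and (2.3) apply.

There is consequently an integrable, integer-valued variable $m\ge\max(n,\Xi)$ with the following property. For every $\delta\in(0,1]$, the finite grid

$$
\mathrm e^{-m}\sqrt\delta\,\mathbb Z^{e+\ell}\cap[-m-1,m+1]^{e+\ell}
$$

contains a point $\varpi$ with $J(u^{n,\varpi})\le v+\delta$. Let $M=(n,m,\varpi)$, with $\varpi$ the first such point in lexicographic order. The pair $(n,m)$ has finite entropy because it has finite mean. Bounding the conditional entropy of $\varpi$ by the logarithm of the size of the grid gives

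$$
\operatorname{Ent}(M)\le\frac{e+\ell}2\log\frac1\delta+C .
$$

This proves the claim for large $R$. For bounded $R$ it follows from $V(R)\le\mathbb EJ(0)<\infty$. ∎

## 7 Concluding remarks and future directions

Under our assumptions, the models of [AC20] and [CCI24] use the future in very different ways. With an ordinary derivative, the optimal control needs only $e+\ell$ real numbers beyond the observed past. With a fractional derivative and $\mathbb E\Theta>0$, accuracy $\varepsilon$ requires a number of nats of order $\varepsilon^{-1/(2(\alpha+H-1))}$. The constant reflects this change. By (1.6), the factor in front of $(\mathbb E\Theta)^{2\beta}$ in (1.5) is at most

$$
\frac{2^{1-2\beta}\,\Gamma(\beta)^2}{\pi^2(2\beta-1)}\,\sin^2\pi\alpha,
$$

which vanishes as $\alpha\uparrow1$.

Several questions remain. We have not evaluated the convex minimisation problem (1.3) in closed form. Theorem 1.1(ii) is only an upper bound, and the exact exponential rate is not determined. When $\Theta$ vanishes, for instance if $\lambda$ does not depend on the control, (1.5) gives only a loss $o(R^{1-2\beta})$. Hard constraints on $u$, and penalties that are not strongly convex, are also outside our argument.

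## Appendix A. Proof of Proposition 2.1

Here $\Xi$ denotes a variable of the form $C\mathrm e^{CN}(1+\|\mathbf B\|_{1/p\text{-Höl}})^C$, which may change from line to line. By (F3), it has moments of all orders.

*Step 1: global bounds.* By (F1) and (F3), we can split $[0,T]$ into at most $C(1+N+\|u\|^\rho)$ intervals on which both $\mathbf B$ and $\gamma$ have variation norm at most one. Summing the displacements in (F2) gives

$$
|\Phi(u)|\le C(1+N+\|u\|^\rho).
$$

Since $\rho<2$ and $\tilde f(x)\ge c_0|x|^2/4-C$, the claims about $\mathcal B$, $J(0)$ and $\inf J$ follow. For $u\in\mathcal B$, the chain rule bounds the first three derivatives of $F^u_{t,t'}$ and of its inverse by $C\mathrm e^{CN}$.

To vary $\gamma$ in a direction $h$ with $h_0=0$ and $\|h\|_\rho=1$, adjoin a constant state variable $\eta$ and add $\eta\,\mathsf E\,dh$ to (2.1). Cut off the new vector field for large $|\eta|$. The same argument then bounds the derivatives in $\eta$.

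As $\mathcal B$ is convex, the quantities $\mathsf x_t$, $P_t$ and $DF^u_{0,t}(\mathsf x_0)^{\pm1}$ are $\Xi$-Lipschitz in $\gamma$ for $\|\cdot\|_\rho$. Likewise, the Taylor remainder of $\Phi$ obeys the bound in (a). By Duhamel's formula, the derivative of $\Phi$ in the direction $w$ is the Young integral $\int_0^TP^a\cdot d(I^\alpha w)$.

*Step 2: a local expansion.* Let $\tau=t'-t>0$ and $\eta_0=(1+\|\mathbf B\|_{1/p\text{-Höl}})\tau^{1/p}$. If $\tau\le1/\Xi$, then $\eta_0\le1$ and $\|\gamma\|_{\rho;[t,t']}\le1$. On $[t,t']$, consider

$$
d\mathsf x=\frac\eta{\eta_0}\big(\mathsf V_0(\mathsf x)\,dr+\mathsf V(\mathsf x)\,d\mathbf B\big)+\mathsf E\,d\gamma,
$$

again treating $\eta$ as a state variable. The rescaled driver has bounded norm, so by (F2) the derivatives of the flow in $(\eta,\mathsf x)$ are bounded by deterministic constants. At $\eta=0$ the flow is a translation, and its $\eta$-derivative is the Young integral

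$$
\eta_0^{-1}\int_t^{t'}\big(\mathsf V_0\,dr+\mathsf V\,dB_r\big)\big(\mathsf x+\mathsf E(\gamma_r-\gamma_t)\big).
$$

Taylor's formula between $\eta=0$ and $\eta=\eta_0$, together with Young's estimate, gives

$$
F^u_{t,t'}(\mathsf x)=\mathsf x+\mathsf E(\gamma_{t'}-\gamma_t)+\mathsf V(\mathsf x)(B_{t'}-B_t)+O\big(\tau+\eta_0\|\gamma\|_{\rho;[t,t']}+\eta_0^2\big).
$$

The same expansion holds after one differentiation in $\mathsf x$. By (F1), the error is at most $\Xi\tau^{H+\epsilon_0}$.

Now $P_t=DF^u_{t,t'}(\mathsf x_t)^\top P_{t'}$. Hence $X$ and $P$ are $1/p$-Hölder, and $A^u$ is Hölder of order $H+\epsilon_0-1/p$, all with constant $\Xi$. Moreover, $Y=-P^a$ satisfies

$$
|Y_{t'}-Y_t-A^u_t(B_{t'}-B_t)|\le\Xi\,\tau^{H+\epsilon_0}.
\tag{A.1}
$$

For $\tau>1/\Xi$, these bounds follow from Step 1 after enlarging $\Xi$.

Since $P^a_T=0$, integration by parts and Fubini's theorem give

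$$
\int_0^TP^a\cdot d(I^\alpha w)=\langle Z^u,w\rangle .
$$

This is immediate for a smooth path in place of $P^a$, and extends by approximation in a Hölder norm of order slightly below $1/p$. This proves (a).

For (b), weak convergence of $u_n$ implies convergence of $I^\alpha u_n$ in $\rho$-variation. By Step 1, the states and costates converge uniformly. The costates are also bounded in the $1/p$-Hölder norm. As $\alpha+1/p>1$, it follows that $Z^{u_n}$ converges uniformly.

*Step 3: fractional integration.* Let $\alpha<1$, and extend $Y$ and $B$ by their values at $T$. Then

$$
\mathcal IY(t)=-\int_t^\infty k_\alpha'(r-t)(Y_r-Y_t)\,dr .
\tag{A.2}
$$

Fix $t$ and put $\mathsf R_r=Y_r-Y_t-A^u_t(B_r-B_t)$. The quantity in (c) is $|\mathcal I\mathsf R(t')-\mathcal I\mathsf R(t)|$. By (A.1), we have $|\mathsf R_r|\le\Xi(r-t)^{H+\epsilon_0}$. For $r\in[t',t+2\tau]$, the Hölder bound on $A^u$ also gives

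$$
|\mathsf R_r-\mathsf R_{t'}|\le\Xi\,\tau^{H+\epsilon_0-1/p}(r-t')^{1/p}.
$$

The parts of the two integrals (A.2) with $r\le t+2\tau$ are therefore at most $\Xi\tau^{s+\epsilon_0}$. The remaining parts differ by at most

$$
k_\alpha(\tau)\,|\mathsf R_{t'}|+\Xi\,\tau\int_{2\tau}^\infty x^{\alpha-3+H+\epsilon_0}\,dx\le\Xi\,\tau^{s+\epsilon_0},
$$

because $\alpha+H+\epsilon_0\le\alpha+2/p<2$. This proves (c). ∎

## Appendix B. Proof of Lemma 2.3

Extend $B$ by its value at $T$, and let $\nabla_\tau$ denote the increment with step $\tau$. Fractional Brownian paths belong almost surely to the Besov space $B^H_{2,\infty}$ [CKR93]. Thus

$$
[B]=\sup_{\tau>0}\tau^{-H}\|\nabla_\tau B\|_{L^2(0,\infty)}
$$

is finite, and by Fernique's theorem it has moments of all orders. Formula (A.2) and Minkowski's inequality give

$$
\|\nabla_\tau G\|\le\int_0^\infty|k_\alpha'(r)|\,\|\nabla_\tau\nabla_rB\|\,dr\le C[B]\int_0^\infty r^{\alpha-2}\min(r,\tau)^H\,dr\le C[B]\,\tau^s .
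$$

Since $G$ vanishes after $T$, it follows that $\|G\|_*\le C[B]$.

By (A.2), $G_t$ is a Wiener integral whose integrand at $\sigma\in(t,T)$ is

$$
-\int_\sigma^\infty k_\alpha'(r-t)\,k_{H+1/2}\big((r\wedge T)-\sigma\big)\,dr .
$$

If $r\wedge T$ is replaced by $r$, this is a beta integral equal to

$$
\frac{\Gamma(1-\beta)}{\Gamma(\alpha)\Gamma(1-\alpha)}\,(\sigma-t)^{\beta-1}=\chi\,k_\beta(\sigma-t).
$$

To account for the replacement, define

$$
\xi_r=\int_0^T\big(k_{H+1/2}(r-\sigma)-k_{H+1/2}(T-\sigma)\big)\,dW_\sigma,\qquad\mathsf N_t=\int_T^\infty k_\alpha'(r-t)\,\xi_r\,dr .
$$

Then $G^{\rm ad}=G-\chi G^{[0,T]}-\mathsf N$ is adapted and has a version continuous on $[0,T)$. We have $\|\xi_r\|_{L^2(\mathbb P)}\le C\min((r-T)^H,1)$, and hence

$$
\|\mathsf N_t\|_{L^2(\mathbb P)}\le C,\qquad\|\dot{\mathsf N}_t\|_{L^2(\mathbb P)}\le C(T-t)^{s-1}.
$$

In particular, $G^{\rm ad}$ has $L^2$ paths.

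On a cell of the fixed level with right endpoint $t_1$, the process $\mathsf r=G-\chi G^{\rm loc}-G^{\rm ad}$ equals

$$
\mathsf r_t=\mathsf N_t+\chi\int_{t_1}^Tk_\beta(\sigma-t)\,dW_\sigma .
$$

It follows that $\|\dot{\mathsf r}_t\|_{L^2(\mathbb P)}\le C(t_1-t)^{s-1}$. For large $j$, the $i$-th cell of level $j$ counted leftwards from $t_1$ therefore contributes at most $C2^{-j(1+2s)}i^{2s-2}$ to $\mathbb E\|\Pi_j^\perp\mathsf r\|^2$. These terms are summable in $i$, since $s<1/2$. Thus

$$
\sum_j2^{2js}\,\mathbb E\|\Pi_j^\perp\mathsf r\|^2<\infty,
$$

which gives the almost sure convergence. ∎
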